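\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{numbers,sort&compress}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\begin{frontmatter}

\title{Analysis of the social benefit of slowing down in the Geo/Geo/1 queue with multiple working vacations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks whether working vacations can make strategic customers better off. We consider the Geo/Geo/1 queue with multiple working vacations, identical customers, reward $R$, unit waiting cost and no tolls, and we allow arbitrary signals about the current state. Suppose that the arrival rate $p$ exceeds the regular service rate $\mu_b$. The equilibrium social benefit is bounded in $R$ if the server never slows down, and also if the server's state is revealed. If that state may be hidden, the benefit can grow linearly in $R$. We determine the best equilibrium benefit over all signals up to $o(R)$, uniformly in the vacation parameter. For the best vacation length it is $Rp(\mu_b-\mu_\nu)/(p-\mu_\nu)+o(R)$, where $\mu_\nu<\mu_b$ is the vacation service rate. For large $R$, and vacations that are not exponentially long, the constant-speed bound can be exceeded if and only if $R<1+\Delta$, where $\Delta$ is the additional delay in the stochastic decomposition formula. For suitable vacation lengths, showing only the queue length already gives an equilibrium with linear benefit. When $p<\mu_b$, no signal gives a lower benefit than the unobservable queue.
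\end{abstract}

\begin{keyword}
Geo/Geo/1 queue\sep Multiple working vacations\sep Equilibrium social benefit\sep Information design
\end{keyword}

\end{frontmatter}

\section{Introduction}

Customers who decide for themselves whether to join a queue ignore the delay that they cause to others. Naor \cite{Naor} showed this for the observable $M/M/1$ queue, and Edelson and Hildebrand \cite{EH} for the unobservable one; see Hassin and Haviv \cite{HH} for the general theory. Burnetas and Economou \cite{BE} and Guo and Hassin \cite{GH} studied the same decision when the server takes vacations. In a working vacation, introduced by Servi and Finn \cite{SF}, the server slows down instead of stopping. Equilibria for this policy were obtained by Zhang et al.\ \cite{ZWL} and Sun and Li \cite{SL}. Tian and Wang \cite{TW} compared two information levels numerically in a related model. In discrete time, Tian et al.\ \cite{TML} analyzed the $Geo/Geo/1$ queue with multiple working vacations, and Yang et al.\ \cite{Yang} studied its equilibria and social benefit in the observable, partially observable and unobservable cases.

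Information design \cite{KG} replaces a short list of information levels by all possible signals. Lingenbrink and Iyer \cite{LI} applied it to a queue and reduced equilibrium to two linear constraints, a reduction that we use. Che and Tercieux \cite{CT} let the designer also choose the discipline and control entry. The closest work to ours is that of Anunrojwong et al.\ \cite{AIM}, who maximize welfare in a constant-speed queue whose arrival rate does not exceed its service rate. They find that signals add little to full information when customers are identical. Signals become effective when some customers always join, because the resulting long queues make the advice to leave credible.

It is also known that slowness and uncertainty about speed can be useful. Baron et al.\ \cite{BEM} raised social welfare by imposing delays in an orbit queue. Debo et al.\ \cite{DPR} showed that slow service can signal quality. Cui and Veeraraghavan \cite{CV} showed that announcing the service rate can harm customers who hold arbitrary beliefs about it. Avrachenkov and Yechiali \cite{AY} studied equilibria when the rate follows an exogenous two-phase environment, which may be hidden.

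In this paper we ask whether the customers in the model of \cite{Yang} can gain from the vacations themselves. For any given stream of joining customers, vacations only add delay. On the other hand, the risk of meeting a slow server discourages customers from joining. We take the waiting cost as the unit, write $U^*$ for the supremum of the equilibrium social benefit over all signals about the current state, and prove the following for an overloaded system, $\mu_\nu<\mu_b<p$.
\begin{enumerate}
\item[(1)] A server that always works at rate $\mu_b$ yields at most $B=p(1-\mu_b)/(p-\mu_b)$, whatever the reward $R$ and the signal. With vacations, the benefit is again bounded whenever the server's state is revealed, and it is zero in the unobservable case. So none of the three cases of \cite{Yang} gives a benefit that grows with $R$ (Section 3).
\item[(2)] Nevertheless $U^*$ can be of order $R$. Theorem~\ref{thm:main} determines $U^*/R$ as $R\to\infty$, uniformly in the vacation parameter $\theta$. The best choice of $\theta$ gives the slope $p(\mu_b-\mu_\nu)/(p-\mu_\nu)$, which increases as the vacation service becomes slower.
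\item[(3)] For large $R$, and $\theta$ above an explicit exponentially small bound, $U^*>B$ holds if and only if $R<1+\Delta$ (Theorem~\ref{thm:threshold}). Here $\Delta$ is the expression for the additional delay in the decomposition of \cite{TML}, evaluated at a load for which the uncontrolled queue is unstable.
\item[(4)] For large $R$ and a suitable exponentially small $\theta$, showing only the queue length gives a pure threshold equilibrium with benefit of order $R$ (Theorem~\ref{thm:length}).
\end{enumerate}
For $p<\mu_b$, the same method shows that no information level is worse than the unobservable one (Theorem~\ref{thm:floor}). In contrast with \cite{AIM}, signals here improve on full information by an unbounded factor although the customers are identical. To our knowledge, the best benefit over all signals has not previously been determined for a queue with working vacations.

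The rest of the paper is arranged as follows. Section 2 gives the model. Sections 3, 4 and 5 treat arbitrary information levels, the best information level, and the case in which only the queue length is seen. Section 6 concludes.

\section{Description of the model}

We use the Markov chain of \cite{TML,Yang}. Write $\bar x=1-x$, and let $0<p,\theta<1$ and $0<\mu_\nu\le\mu_b<1$. The case $\mu_\nu=\mu_b$ is the constant-speed benchmark. We also write $\mu_0=\mu_\nu$ and $\mu_1=\mu_b$.

\noindent(1) At each epoch the state is $(L,J)\in\{(0,0)\}\cup\{(n,j):n\ge1,\ j=0,1\}$. Here $L$ is the number of customers, $J=0$ denotes a working vacation and $J=1$ a regular busy period.

\noindent(2) In the slot that follows state $(n,j)$, three independent events may occur. A potential customer arrives with probability $p$. A service is completed with probability $m(n,j)=\mu_j\mathbf 1_{\{n\ge1\}}$. If $j=0$, the vacation ends with probability $\theta$.

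\noindent(3) When a vacation ends, a regular busy period begins if the system is nonempty at the next epoch. Otherwise a new vacation begins. A vacation also begins when a regular busy period empties the system.

\noindent(4) Service is first-come-first-served and there is no reneging. A joining customer receives $R$ and pays $C$ for each epoch at which she is present. We take $C=1$ and assume $R\ge1$. For general $C$, replace $R$ by $R/C$ and multiply all benefits by $C$.

Throughout the paper,
\[
d=\mu_b-\mu_\nu,\qquad c=p-\mu_\nu,\qquad \beta=\theta/\bar\theta,\qquad
\alpha_j=\frac{p\bar\mu_j}{\bar p\mu_j},\qquad \alpha=\alpha_1 .
\]

Let $w(n,j)$ be the mean sojourn time of a customer who joins in the slot following state $(n,j)$. It does not depend on later arrivals. Her position at her first epoch is $K=(n-D)^++1$, where $D$ is Bernoulli$(\mu_j)$, so $E[K]=n+1-m(n,j)$. Exactly $K$ services are completed during her stay. They occur at rate $\mu_b$, except at vacation epochs, when the rate is $\mu_b-d$. Hence
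\begin{align}
\mu_b\,w(n,j)&=n+1-m(n,j)+d\,f(n)\mathbf 1_{\{j=0\}},\label{eq:w}\\
\mu_j\,w(n,j)&\le n+1-m(n,j),\label{eq:wle}
\end{align}
where $f(n)$ is the mean number of vacation epochs in her stay when $j=0$. If $S_K$ is the sum of $K$ vacation service times, then
\begin{equation}\label{eq:f}
f(n)=\bar\theta\sum_{t\ge0}\bar\theta^{\,t}P(S_K>t)=\frac{1-E[a^K]}{\beta},\qquad a=\frac{\mu_\nu}{\mu_\nu+\beta}.
\end{equation}
Thus $f$ is increasing and $1-a^n\le\beta f(n)\le1-a^{n+1}$. (For $n\ge1$, the expression $E[W(0)]$ displayed in \cite{Yang} equals $w(n,0)+w(0,0)$, since it also includes the term for an empty system. We use \eqref{eq:w}.)

An \emph{information level} assigns to each state a probability distribution on a countable set of signals. Each arriving customer sees one independently drawn signal $s$ and joins with probability $q(s)$. This induces a \emph{policy} $\sigma(n,j)$, the probability of joining in state $(n,j)$. The chain has at most one stationary distribution $\pi$, because $(0,0)$ is accessible from every state. Expectations of functions of the state are taken under $\pi$. We call $q$ an \emph{equilibrium} if $\pi$ exists and, for each signal of positive probability,
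\[
q(s)>0\ \Rightarrow\ E[w\mid s]\le R,\qquad q(s)<1\ \Rightarrow\ E[w\mid s]\ge R .
\]
The three cases of \cite{Yang} are the signals $(L,J)$, $J$ and a constant.

Call a policy \emph{stable} if $\pi$ exists and $E[L]<\infty$. Its throughput is $\lambda=pE[\sigma]=E[m]$, and Little's law gives $E[L]=pE[\sigma w]$. Define
\[
U=pE[\sigma(R-w)]=\lambda R-E[L],\qquad Z=pE[(1-\sigma)(w-R)].
\]
Here $U$ is the social benefit per slot, and $Z$ is the loss that balking customers avoid. Note that
\begin{equation}\label{eq:UZ}
U-Z=pE[R-w].
\end{equation}
The following reduction is that of \cite{LI,AIM}.

\begin{lemma}\label{lem:obey}
A policy is induced by an equilibrium of some information level if and only if it is stable, $U\ge0$ and $Z\ge0$.
\end{lemma}

\begin{proof}
In an equilibrium $E[\sigma w]\le R$, so $E[L]<\infty$. Summing the equilibrium conditions over the signals gives $U\ge0$ and $Z\ge0$. Conversely, send the signal ``join'' with probability $\sigma(n,j)$ and ``balk'' otherwise. The two inequalities say that obeying is an equilibrium.
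\end{proof}

Let $U^*=U^*(R,\theta)$ be the supremum of $U$ over all information levels and their equilibria. The observable queue has an equilibrium, so $U^*\ge0$.

\section{The queues with an arbitrary information level}

Fix a stable policy and put $P_j=P(J=j)$. The chain regenerates at the start of each vacation. Let $X_t$ be the queue length in a vacation that starts empty and never ends:
\[
X_0=0,\qquad X_{t+1}=(X_t-D_t)^++A_tI_t .
\]
Here $D_t$ and $A_t$ are Bernoulli with parameters $\mu_\nu$ and $p$, and $I_t$ is the decision to join. Let $V$ be the vacation length, which is geometric on $\{1,2,\dots\}$ with parameter $\theta$ and independent of $X$. Put
\[
\xi=X_{V-1},\qquad \eta=X_V .
\]
The law of $L$ given $J=0$ is $\theta\sum_{t\ge0}\bar\theta^{\,t}P(X_t\in\cdot)$, which is the law of $\xi$. The regular busy period of the cycle starts with $\eta$ customers, and is absent if $\eta=0$. From $\lambda=E[m]$ we get
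\begin{equation}\label{eq:lost}
\mu_b-\lambda=P_0\big(d+\mu_\nu P(\xi=0)\big)>0 .
\end{equation}

Let $r$ be the unique root in $(0,1)$ of $p\bar\mu_\nu-r\bar p\mu_\nu=\beta r/(1-r)$, and define
\begin{equation}\label{eq:Delta}
\Delta=\frac{d}{d+\bar\mu_b\mu_\nu(1-r)}\cdot\frac{r}{p(1-r)} .
\end{equation}
For $p<\mu_b$, this is the additional mean delay in the decomposition of \cite{TML}, in the form quoted in \cite[Section 5]{Yang}. The formula makes sense for every $p$, and the next lemma shows that it controls every policy.

\begin{lemma}\label{lem:Delta}
Every stable policy satisfies $dP_0E[f(\xi)]\le\Delta(\mu_b-\lambda)$, with equality if all customers join during vacations. Moreover, $1+\Delta\le1/\theta$.
\end{lemma}

\begin{proof}
Let $X^*$ and $\xi^*$ correspond to $I_t\equiv1$, with the same $D_t$, $A_t$ and $V$. By induction $X_t\le X_t^*$, so $\xi\le\xi^*$.

Write $\rho_n=P(\xi^*=n)$, $u_0=p$ and $u_n=p\bar\mu_\nu$ for $n\ge1$. The law of $\xi^*$ is determined by the cut equations
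\[
u_n\rho_n=\bar p\mu_\nu\rho_{n+1}+\beta\sum_{i>n}\rho_i,\qquad n\ge0 .
\]
With $x=\mu_\nu(1-r)$, their solution is
\[
\rho_0=\frac{\bar\mu_\nu(1-r)}{1-x},\qquad \rho_n=\frac{(1-r)r^n}{1-x}\quad(n\ge1).
\]
It follows that $P((\xi^*-D)^+=n)=(1-r)r^n$ for $n\ge0$, where $D$ is an independent Bernoulli$(\mu_\nu)$ variable. By \eqref{eq:f},
\[
E[f(\xi^*)]=\frac{1-a}{\beta(1-ar)}=\frac1{\beta+x}.
\]
Also $d+\mu_\nu\rho_0=(d+\bar\mu_bx)/(1-x)$, and the equation for $r$ can be written as $r(\beta+x)=p(1-r)(1-x)$. Therefore
\[
dE[f(\xi^*)]=\Delta(d+\mu_\nu\rho_0).
\]
Since $E[f(\xi)]\le E[f(\xi^*)]$ and $P(\xi=0)\ge\rho_0$, the first claim follows from \eqref{eq:lost}. The last display also gives $\Delta\le1/\beta$, which is the second claim.
\end{proof}

\begin{lemma}\label{lem:cons}
Every stable policy satisfies
\begin{align}
(p-\mu_b)U+\mu_bZ&=p\big[\bar\mu_b+dP_0E[f(\xi)]-(\mu_b-\lambda)(R-1)\big]\label{eq:cons}\\
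&\le p\big[\bar\mu_b+(\mu_b-\lambda)(1+\Delta-R)\big].\label{eq:master}
\end{align}
Equality holds in \eqref{eq:master} if all customers join during vacations.
\end{lemma}

\begin{proof}
By \eqref{eq:UZ} and \eqref{eq:w},
\[
\mu_b(U-Z)=p\big[\mu_bR-E[L]-1+\lambda-dP_0E[f(\xi)]\big].
\]
Substituting $E[L]=\lambda R-U$ gives \eqref{eq:cons}. Lemma~\ref{lem:Delta} gives the rest.
\end{proof}

\begin{theorem}\label{thm:floor}
Consider any equilibrium of any information level.

\noindent{\rm(a)} If $p<\mu_b$, then $U\ge p(R-W)^+$, where $W=\bar p/(\mu_b-p)+\Delta$. Equality holds in every equilibrium of the unobservable queue.

\noindent{\rm(b)} If $p>\mu_b$ and $R\ge1+\Delta$, then
\[
U\le B:=\frac{p\bar\mu_b}{p-\mu_b}.
\]
In particular, this bound holds for every $R\ge1$ when $\mu_\nu=\mu_b$.
\end{theorem}

\begin{proof}
Part (b) follows from \eqref{eq:master}, $Z\ge0$ and $\lambda<\mu_b$. If $d=0$, then $\Delta=0$.

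For (a), we may assume $R>W$, since $U\ge0$. As $W=1+\Delta+\bar\mu_b/(\mu_b-p)$, we then have $R>1+\Delta$. Using $Z\ge0$ and $\lambda\le p$ in \eqref{eq:master},
\[
(\mu_b-p)U\ge p\big[(\mu_b-p)(R-1-\Delta)-\bar\mu_b\big]=p(\mu_b-p)(R-W).
\]
In the unobservable queue, an equilibrium with $q<1$ has $U=0$. One with $q=1$ has $\lambda=p$, $Z=0$ and equality in \eqref{eq:master}, so $U=p(R-W)$. In both cases $U\le p(R-W)^+$.
\end{proof}

For $p\ge\mu_b$, an equilibrium of the unobservable queue has $q<1$ by \eqref{eq:lost}, and hence $U=0$. The next theorem covers the other two cases of \cite{Yang} in overload.

\begin{theorem}\label{thm:ceil}
Let $p>\mu_b$, and consider any equilibrium of any information level.

\noindent{\rm(a)} $U\le p(dR+\bar\mu_b)/c$.

\noindent{\rm(b)} If the signal determines $J$, then $U\le p\bar\mu_\nu/(p-\mu_b)$, for all $R$ and $\theta$.
\end{theorem}

\begin{proof}
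(a) By \eqref{eq:wle}, $\mu_\nu w\le L+1-m$. So \eqref{eq:UZ} and $Z\ge0$ give
\[
\mu_\nu U\ge p\big[\mu_\nu R-(\lambda R-U)-1+\lambda\big].
\]
Hence $cU\le p[\lambda(R-1)-\mu_\nu R+1]\le p(dR+\bar\mu_b)$.

(b) Put $Q_j=E[(R-w)\mathbf 1_{\{J=j\}}]$. In state $(n,j)$, \eqref{eq:wle} and $R\ge1$ give
\[
mR-n\le m(R-1)+1-\mu_jw\le\mu_j(R-w)+\bar\mu_j .
\]
Taking expectations, we find that every stable policy satisfies
\begin{equation}\label{eq:Q}
U\le\bar\mu_\nu+\mu_\nu Q_0+\mu_bQ_1 .
\end{equation}
Let $U_j$ and $Z_j$ be the contributions of $\{J=j\}$ to $U$ and $Z$. If the signal determines $J$, all four are nonnegative. Then $pQ_j=U_j-Z_j\le U_j$, and \eqref{eq:Q} gives $U\le\bar\mu_\nu+\mu_bU/p$.
\end{proof}

\section{The queues with the best information level}

From now on $\mu_\nu<\mu_b<p$, so that $\alpha_0>\alpha>1$. Put $k=pd/(p-\mu_b)$. For a stable policy define $\Phi=U+\mu_bZ/(p-\mu_b)$. By \eqref{eq:cons} and \eqref{eq:lost},
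\begin{equation}\label{eq:Phi}
\Phi=B+kP_0\big(E[f(\xi)]-R+1\big)-\frac{p\mu_\nu}{p-\mu_b}P_0P(\xi=0)(R-1).
\end{equation}
In equilibrium $U\le\Phi$. We shall show that $U^*$ is the supremum of $\min\{U,\Phi\}$ over stable policies, and then evaluate this supremum.

Let $b$ be the mean number of regular busy epochs in a cycle, and let $M$ be the mean sum of $L$ over these epochs. Then
\begin{equation}\label{eq:cycle}
P_0=\frac1{1+\theta b},\qquad E[L]=P_0\big(E[\xi]+\theta M\big).
\end{equation}
The $i$th of the $\eta$ initial customers stays for a further $i/\mu_b$ epochs on average. Therefore
\begin{equation}\label{eq:drain}
b\ge\frac{E[\eta]}{\mu_b},\qquad M\ge\frac{E[\eta(\eta+1)]}{2\mu_b}.
\end{equation}

The balance equations are linear in $(\pi,\sigma\pi)$. A convex combination of these pairs for two stable policies therefore comes from a third stable policy, which we call a \emph{mixture}. The quantities $U,Z,\Phi,P_0$ and $E[L]$ are affine under mixing. If the two policies agree during vacations, the mixture can be taken to agree with them there.

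\begin{lemma}\label{lem:low}
Every stable policy satisfies $\pi(n,1)\le\theta P_0\,\alpha^n/(p-\mu_b)$ for $n\ge1$.
\end{lemma}

\begin{proof}
Put $\pi(0,1)=0$ and balance the flows into and out of $\{(i,1):i>n\}$. The inflow from vacation states is at most $\theta P_0$, so
\[
\bar p\mu_b\,\pi(n+1,1)\le p\bar\mu_b\,\pi(n,1)+\theta P_0,\qquad n\ge0 .
\]
Iterate, and use $\bar p\mu_b(\alpha-1)=p-\mu_b$.
\end{proof}

The \emph{threshold policy} $(N_0,N_1)$ admits a customer in state $(n,j)$ if and only if $n<N_j$. We always take $2\le N_0\le\infty$ and $1\le N_1<\infty$. The laws of $\xi$ and $\eta$ depend on $N_0$ but not on $N_1$.

\begin{lemma}\label{lem:thr}
The policy $(N_0,N)$ is stable and has $b\ge p\alpha^{N-1}/\mu_b$. Moreover, for every $P$ with
\begin{equation}\label{eq:range}
\frac{\mu_b}{\mu_b+\theta p\alpha^{N-1}}\le P\le\frac{\mu_b}{\mu_b+\theta E[\eta]},
\end{equation}
there is a stable policy with vacation threshold $N_0$ such that $P_0=P$ and
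\begin{equation}\label{eq:Lup}
E[L]\le P_0\Big(E[\xi]+\frac{\theta E[\eta(\eta+1)]}{2\mu_b}\Big)+N .
\end{equation}
\end{lemma}

\begin{proof}
Under $(N_0,N)$, let $T_i$ be the mean time to pass from level $i$ to level $i-1$ in a regular busy period. Then $T_i=1/\mu_b$ for $i\ge N$, and
\[
\bar p\mu_bT_i=1+p\bar\mu_bT_{i+1},\qquad 1\le i<N .
\]
Hence $T_1\ge\alpha^{N-1}/\mu_b$. We have $b=E\sum_{i\le\eta}T_i$, which is finite because $\eta\le V$. Also $P(\eta\ge1)\ge p$, since in the last vacation slot either an arrival would be admitted or at least two customers are present. This gives the bound on $b$.

The epochs with $L\le N$ contribute at most $Nb$ to $M$. Each level $i$ with $N<i\le\eta$ is visited once, for a mean time $1/\mu_b$. Thus $M\le Nb+E[\eta(\eta+1)]/(2\mu_b)$. By \eqref{eq:cycle}, the policy is stable and satisfies \eqref{eq:Lup}.

The policy $(N_0,1)$ also satisfies \eqref{eq:Lup}, and its $P_0$ equals the right end of \eqref{eq:range}. For $(N_0,N)$, $P_0$ is at most the left end. Since \eqref{eq:Lup} is affine, a mixture of the two policies has the required properties.
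\end{proof}

\begin{lemma}\label{lem:repair}
Every stable policy satisfies $U^*\ge\min\{U,\Phi\}$.
\end{lemma}

\begin{proof}
We may assume that the minimum is positive. If $Z\ge0$, Lemma~\ref{lem:obey} applies directly. Suppose that $Z<0$, so that the minimum is $\Phi$.

Consider the policies $(2,N)$ as $N\to\infty$, with $R$ and $\theta$ fixed. Their $P_0$ tends to $0$ by Lemma~\ref{lem:thr}. Then $\pi(n,1)\to0$ for each $n$ by Lemma~\ref{lem:low}. So $E[L]\to\infty$, and their benefit tends to $-\infty$. Their $\Phi$ stays bounded by \eqref{eq:Phi}, so their $Z$ tends to $+\infty$.

Mix the given policy with $(2,N)$, choosing the weight of the latter so that the mixture has $Z=0$. This weight tends to $0$. The benefit of the mixture equals its own $\Phi$, which tends to the $\Phi$ of the given policy. For large $N$ this benefit is positive, and Lemma~\ref{lem:obey} applies.
\end{proof}

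\begin{lemma}\label{lem:fluid}
Almost surely $X_t^*/t\to c$. Under the vacation threshold $N_0$, for each $\delta>0$,
\[
\sup_{t\ge0}P\big(|X_t-\min\{ct,N_0\}|>\delta N_0\big)\to0\qquad(N_0\to\infty).
\]
\end{lemma}

\begin{proof}
Away from $0$, $X^*$ is a random walk with drift $c>0$, which gives the first claim. The processes $X$ and $X^*$ agree up to the hitting time $\tau$ of $N_0$. Almost surely, $\tau/N_0\to1/c$ and $\max_{t\le\tau}|X_t^*-ct|/N_0\to0$. This settles the times $t\le\tau$.

For $t>\tau$, the error is at most $(N_0-X_t)+(N_0-c\tau)^+$. Let $\varrho$ be the stationary law of the birth-and-death chain $X$ on $\{0,\dots,N_0\}$. Stationarity and detailed balance give, for all $s\ge0$,
\[
P(X_s=N_0-i\mid X_0=N_0)\le\frac{\varrho(N_0-i)}{\varrho(N_0)}\le\frac{\alpha_0^{-i}}{\bar p}.
\]
The strong Markov property at $\tau$ completes the proof.
\end{proof}

We can now describe the limit. Let $\mathcal E$ be exponential with mean $1$, and put $Y_y=\min\{c\mathcal E,y\}$ for $0\le y\le\infty$. Define
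\begin{align*}
g_1(y)&=E[Y_y]=c(1-e^{-y/c}),\\
g_2(y)&=E[Y_y^2]=2c^2\big(1-(1+y/c)e^{-y/c}\big),\\
\varphi(y)&=E[1-e^{-Y_y/\mu_\nu}]=\frac cp\big(1-e^{-py/(c\mu_\nu)}\big).
\end{align*}
For $\varepsilon>0$, put $H=k(\varphi(y)-\varepsilon)^+$ and $G=d\varepsilon+g_1(y)+g_2(y)/(2\mu_b)$, and let
\begin{equation}\label{eq:F}
F(\varepsilon)=\max_{0\le y\le\infty}\ \frac{\mu_bH}{\max\{\varepsilon(\mu_b+g_1(y)),\ H+G\}} .
\end{equation}
The ratio is jointly continuous on $(0,\infty)\times[0,\infty]$, so $F$ is continuous. It is positive exactly when $\varepsilon<\varphi(\infty)=c/p$.

Since $\varphi\le g_1/\mu_\nu$ and $G\ge g_1$, the ratio is at most $\mu_bk/(k+\mu_\nu)$. It tends to this value if $y=\sqrt\varepsilon$ and $\varepsilon\to0$. As $k+\mu_\nu=\mu_bc/(p-\mu_b)$, we obtain
\begin{equation}\label{eq:F0}
F(0+)=\frac{\mu_bk}{k+\mu_\nu}=\frac{pd}{c}.
\end{equation}

\begin{theorem}\label{thm:main}
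Fix $\mu_\nu<\mu_b<p$. Then
\[
\lim_{R\to\infty}\ \sup_{0<\theta<1}\left|\frac{U^*(R,\theta)}{R}-F(\theta R)\Big(1-\frac{\log_\alpha(1/\theta)}{\mu_bR}\Big)^+\right|=0 .
\]
\end{theorem}

\begin{proof}
It suffices to consider sequences with $R\to\infty$ along which
\[
\theta R\to\varepsilon\in[0,\infty],\qquad \log_\alpha(1/\theta)/R\to\kappa\in[0,\infty].
\]
If $\varepsilon>0$, then $\kappa=0$. In the constructions we take $N=\lceil\log_\alpha(R/\theta)\rceil$, so that the left end of \eqref{eq:range} is $O(1/R)$.

\medskip\noindent\emph{Case 1: $\varepsilon=\infty$.} Eventually $R\ge1/\theta\ge1+\Delta$. Then $U^*\le B$ by Theorem~\ref{thm:floor}, and $F(\theta R)=0$.

\medskip\noindent\emph{Case 2: $0<\varepsilon<\infty$.} Here $\theta\to0$, $\theta V$ converges in law to $\mathcal E$, and \eqref{eq:f} gives
\begin{equation}\label{eq:funif}
\sup_n\big|\theta f(n)-(1-e^{-\theta n/\mu_\nu})\big|\to0 .
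\end{equation}

For the upper bound, take equilibria with $U\ge U^*-1$. We have $\xi,\eta\le V$ and $|\xi-\eta|\le1$, and $\theta V$ has bounded moments of every order. Pass to a subsequence on which $U/R\to u=\limsup U^*/R$, $P_0\to P$, and $\theta\xi$ and $\theta\eta$ converge in law, with their moments, to a variable $Y$. From $U\le\Phi$, \eqref{eq:Phi} and \eqref{eq:funif} we get
\[
\varepsilon u\le Pk\big(E[1-e^{-Y/\mu_\nu}]-\varepsilon\big).
\]
From $U=\lambda R-E[L]$, \eqref{eq:lost}, \eqref{eq:cycle} and \eqref{eq:drain} we get
\[
\varepsilon u\le\mu_b\varepsilon-P\Big(d\varepsilon+E[Y]+\frac{E[Y^2]}{2\mu_b}\Big),\qquad P\le\frac{\mu_b}{\mu_b+E[Y]} .
\]

Since $\xi\le\xi^*$, Lemma~\ref{lem:fluid} shows that $Y$ is stochastically smaller than $c\mathcal E$. Choose $y$ with $g_1(y)=E[Y]$. If $y=\infty$, then $Y$ has the law of $Y_y$. Otherwise $P(Y>t)-P(Y_y>t)$ is nonpositive for $t<y$, is nonnegative for $t\ge y$, and has integral zero. So for $\psi(t)=t^2$ and for $\psi(t)=e^{-t/\mu_\nu}$, both convex,
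\[
E[\psi(Y)]-E[\psi(Y_y)]=\int_0^\infty\big(\psi'(t)-\psi'(y)\big)\big(P(Y>t)-P(Y_y>t)\big)\,dt\ge0 .
\]
In either case we may replace $Y$ by $Y_y$ in the three inequalities, obtaining
\[
\varepsilon u\le PH,\qquad \varepsilon u\le\mu_b\varepsilon-PG,\qquad P\le\frac{\mu_b}{\mu_b+g_1(y)} .
\]
The first and third give $u\,\varepsilon(\mu_b+g_1(y))\le\mu_bH$. Adding $G$ times the first to $H$ times the second gives $u(H+G)\le\mu_bH$. Hence $u\le F(\varepsilon)$.

For the lower bound, we may assume $F(\varepsilon)>0$. Fix $y<\infty$ with $H>0$, and put $N_0=\lceil y/\theta\rceil$. By Lemma~\ref{lem:fluid}, the bounded variables $\theta\xi$ and $\theta\eta$ converge in law to $Y_y$. In particular $P(\xi=0)\to0$. Fix
\[
0<P<\min\Big\{\frac{\mu_b}{\mu_b+g_1(y)},\ \frac{\mu_b\varepsilon}{H+G}\Big\}.
\]
For large $R$, Lemma~\ref{lem:thr} provides a policy with $P_0=P$. As $\theta N\to0$, \eqref{eq:Phi}, \eqref{eq:lost} and \eqref{eq:Lup} give
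\[
\theta\Phi\to PH,\qquad \liminf\theta U\ge\mu_b\varepsilon-PG\ge PH .
\]
By Lemma~\ref{lem:repair}, $\liminf U^*/R\ge PH/\varepsilon$. Letting $P$ increase to its bound gives the ratio in \eqref{eq:F}. By continuity, its supremum over finite $y$ is $F(\varepsilon)$.

\medskip\noindent\emph{Case 3: $\varepsilon=0$.} By \eqref{eq:F0}, we must show that $U^*/R\to(pd/c)(1-\kappa/\mu_b)^+$.

In any equilibrium $p(Q_0+Q_1)=U-Z\le U$, so \eqref{eq:Q} gives
\[
cU\le p(\bar\mu_\nu+dQ_1).
\]
Always $Q_1\le R$, which settles the upper bound for $\kappa=0$. If $0<\kappa'<\kappa$, Lemma~\ref{lem:low} gives, uniformly over policies,
\[
P(J=1,\ L\le\kappa'R)=O(\theta\alpha^{\kappa'R})\to0 .
\]
Since $w(n,1)\ge n/\mu_b$, it follows that $Q_1\le R(1-\kappa'/\mu_b)^++o(R)$. Letting $\kappa'\uparrow\kappa$ proves the upper bound.

For the lower bound, we may assume $\kappa<\mu_b$. Fix $z>0$ and $0<P<1$, and put $N_0=\lceil zR/P\rceil$. Now $V/R\to\infty$ in probability, so Lemma~\ref{lem:fluid} gives $\xi/R\to z/P$ in probability. Since $\xi,\eta\le N_0$ and $\theta N_0\to0$, we have
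\[
\frac{E[f(\xi)]}{R}\to\frac{z}{P\mu_\nu},\qquad \theta E[\eta]\to0,\qquad \theta E[\eta(\eta+1)]=o(R).
\]
Also $N/R\to\kappa$ and $P(\xi=0)\to0$. For large $R$, Lemma~\ref{lem:thr} provides a policy with $P_0=P$, and for this policy
\[
\Phi/R\to k(z/\mu_\nu-P),\qquad \liminf U/R\ge\mu_b-Pd-z-\kappa .
\]
Apply Lemma~\ref{lem:repair} with $z=\mu_\nu(\mu_b-\kappa)/(k+\mu_\nu)$, and let $P\downarrow0$. Both bounds tend to $k(\mu_b-\kappa)/(k+\mu_\nu)=(pd/c)(1-\kappa/\mu_b)$.
\end{proof}

Thus the benefit is $o(R)$ while the mean vacation length is at most $Rp/(p-\mu_\nu)$. It reaches its largest slope when that length is much larger than $R$ but subexponential. It falls back to $o(R)$ when the length reaches $\alpha^{\mu_bR}$. Taking $\theta=R^{-2}$ and using Theorem~\ref{thm:ceil}(a) gives the following.

\begin{corollary}
If $\mu_\nu<\mu_b<p$, then
\[
\lim_{R\to\infty}\frac1R\sup_{0<\theta<1}U^*(R,\theta)=\frac{p(\mu_b-\mu_\nu)}{p-\mu_\nu}.
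\]
\end{corollary}

\begin{remark}
A planner who could force admission decisions would obtain at most $\mu_bR$. The slope above tends to $\mu_b$ as $\mu_\nu\to0$. Moreover, the proof of Theorem~\ref{thm:ceil}(a) uses only Little's law, the bound $\mu_\nu w\le L+1-m$, and $\lambda\le\mu_b$. It therefore applies to any stationary first-come-first-served system whose completion probability, when customers are present, is chosen in $[\mu_\nu,\mu_b]$ on the basis of the past. No such rule has a better slope than multiple working vacations.
\end{remark}

Theorem~\ref{thm:main} locates the onset of the gain to first order. It can also be located exactly.

\begin{theorem}\label{thm:threshold}
Fix $\mu_\nu<\mu_b<p$ and $0<\kappa<\mu_b$. There is $R_0$ such that, for all $R\ge R_0$ and all $\theta\in[\alpha^{-\kappa R},1)$,
\[
U^*(R,\theta)>B\quad\Longleftrightarrow\quad R<1+\Delta .
\]
\end{theorem}

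\begin{proof}
If $R\ge1+\Delta$, then $U^*\le B$ by Theorem~\ref{thm:floor}. Suppose that the converse fails along a sequence with $R\to\infty$, $\theta\ge\alpha^{-\kappa R}$ and $R<1+\Delta$. Lemma~\ref{lem:Delta} gives $\theta R<1$, so we may assume $\theta R\to\varepsilon\in[0,1]$. If $\varepsilon=0$, Theorem~\ref{thm:main} gives $U^*\to\infty$, a contradiction.

If $\varepsilon>0$, use Lemma~\ref{lem:thr} with $N_0=\infty$, $N=\lceil\log_\alpha(R/\theta)\rceil$, and $P$ equal to the left end of \eqref{eq:range}. Then $P=O(1/R)$. This choice is allowed for large $R$, because $\eta\le V$ makes the right end at least $\mu_b/(\mu_b+1)$. Since $\xi,\eta\le V$ and $1/\theta=O(R)$, \eqref{eq:lost} and \eqref{eq:Lup} give
\[
U\ge\mu_bR-O(\log R)>B .
\]
All customers join during vacations, so Lemma~\ref{lem:cons} gives
\begin{equation}\label{eq:Phieq}
\Phi=B+\frac{p(\mu_b-\lambda)}{p-\mu_b}(1+\Delta-R)>B .
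\end{equation}
Lemma~\ref{lem:repair} now gives $U^*>B$, again a contradiction.
\end{proof}

\begin{example}\label{ex}
Take $p=0.9$, $\mu_b=0.5$, $\mu_\nu=0.1$, $\theta=0.001$ and $R=100$. Then $\alpha=9$ and $k=0.9$. A constant-speed server yields at most $B=1.125$, and a signal that reveals $J$ yields at most $2.025$.

Apply Lemma~\ref{lem:thr} with $N_0=\infty$, $N=6$ and $P=0.013$, which lies in the range \eqref{eq:range}. Both $\xi$ and $\eta$ are at most the number of potential arrivals in $V$ slots. Hence $E[\xi]\le900$ and $\theta E[\eta(\eta+1)]/(2\mu_b)\le1621$, so
\[
U\ge50-0.013\,(50+900+1621)-6>10 .
\]
The equation for $r$ gives $r/(1-r)\ge799$, whence $\Delta>880$. By \eqref{eq:Phieq} and \eqref{eq:lost}, $\Phi\ge1.125+0.9\cdot0.013\cdot781>10$. Therefore $U^*>10$.
\end{example}

\section{The queues with observable length only}

The signals of Section 4 are designed for the purpose. We finally show that a benefit of order $R$ is also possible when customers simply see $L$ but not $J$, a case not treated in \cite{Yang}. The reason is that a queue at its maximal length is evidence of a slow server. The same inference appears in \cite[Section 3.2]{AY} for an exogenous environment that changes slowly. Put
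\[
A_0=\mu_b(p-\mu_\nu),\qquad A_1=\mu_\nu(p-\mu_b),\qquad \gamma=\frac{(\sqrt{A_0}-\sqrt{A_1})^2}{p}>0 .
\]

\begin{theorem}\label{thm:length}
Let $\mu_\nu<\mu_b<p$ and $\gamma'<\gamma$, and suppose that customers observe only $L$. For all sufficiently large $R$ there are $\theta$ and $N$ such that ``join if and only if $L<N$'' is an equilibrium with $U\ge\gamma'R$.
\end{theorem}

\begin{proof}
Fix $0<P<1$ and $\mu_\nu<x<\mu_b$, both to be chosen below. Consider the policy $(N,N)$ with $N=\lfloor xR\rfloor$. By the proof of Lemma~\ref{lem:thr}, $b$ is continuous in $\theta$ and
\[
p\alpha^{N-1}/\mu_b\le b\le\sum_{i\le N}T_i,
\]
where the $T_i$ do not depend on $\theta$. For large $R$, \eqref{eq:cycle} therefore allows us to choose $\theta<1/2$ with $P_0=P$. This choice has $\theta=O(\alpha^{-N})$.

Balance the flows into and out of $\{(i,j):i>n\}$. Transitions in which a vacation ends have total probability at most $\theta$. So, for $1\le n<N$ and $j=0,1$,
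\[
p\bar\mu_j\,\pi(n,j)=e_n\mu_j\,\pi(n+1,j)+O(\theta),
\]
where $e_{N-1}=1$ and $e_n=\bar p$ otherwise. Since $\alpha_j>1$, iterating downwards gives
\begin{equation}\label{eq:top}
\pi(N-i,j)=\frac{\alpha_j^{-i}}{\bar p}\,\pi(N,j)+O(\theta),\qquad 1\le i<N,
\end{equation}
uniformly in $i$. The cut at $n=0$ gives $\bar\theta p\,\pi(0,0)\le\pi(1,0)+\theta$, so $\pi(0,0)\to0$. Summing \eqref{eq:top} and using $N\theta\to0$, we get $\pi(N,j)\to P_j(p-\mu_j)/p$.

Let $\omega(n)=\pi(n,0)/\pi(n,1)$ be the odds of a vacation given $L=n$. Then
\[
\omega(N)\to\omega_*=\frac{P(p-\mu_\nu)}{\bar P(p-\mu_b)} .
\]
For $n=N-i$ with $\mu_\nu R-1<n<N$, we have $\theta\alpha^i=O(\alpha^{-n})\to0$ uniformly. Hence \eqref{eq:top} gives, uniformly in these $n$,
\[
\omega(n)\le\omega_*\alpha/\alpha_0+o(1).
\]

Since $\theta N\to0$, \eqref{eq:w} and \eqref{eq:f} give $w(n,j)=n/\mu_j+o(R)$ uniformly for $n\le N$. Thus, for $1\le n\le N$,
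\[
E[w\mid L=n]=n\,h(\omega(n))+o(R),\qquad h(\omega)=\frac{\omega/\mu_\nu+1/\mu_b}{1+\omega}.
\]
The function $h$ is strictly increasing and $\alpha<\alpha_0$. So we can choose $x$ with
\[
\mu_\nu<\frac1{h(\omega_*)}<x<\frac1{h(\omega_*\alpha/\alpha_0)}<\mu_b .
\]
For large $R$, a customer then prefers to balk at $n=N$ and to join at $\mu_\nu R-1<n<N$. For $n\le\mu_\nu R-1$, joining is optimal by \eqref{eq:wle}. Longer queues have probability zero. The strategy is therefore an equilibrium.

Its benefit is at least $\lambda R-N$, and $\lambda\to P\mu_\nu+\bar P\mu_b$. We may take $x$ arbitrarily close to $1/h(\omega_*)$, and direct calculation gives
\[
P\mu_\nu+\bar P\mu_b-\frac1{h(\omega_*)}=\frac{p\,d^2P\bar P}{PA_0+\bar PA_1}.
\]
For $P=\sqrt{A_1}/(\sqrt{A_0}+\sqrt{A_1})$, the right side is $pd^2/(\sqrt{A_0}+\sqrt{A_1})^2$. This equals $\gamma$, because $A_0-A_1=pd$.
\end{proof}

For the rates of Example~\ref{ex}, $\gamma\approx0.208$. The best information level has slope $0.45$, and forced admission has slope at most $0.5$. All three cases of \cite{Yang} have slope $0$, as does the constant-speed queue under any information level.

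\section{Conclusions}

In an overloaded $Geo/Geo/1$ queue, working vacations can raise the equilibrium social benefit from a bounded amount to one proportional to the reward. This requires that the server's state be hidden and that the additional delay $\Delta$ exceed $R-1$. We have found the best benefit to first order in $R$ for every vacation parameter. For large $R$ and $\theta\ge\alpha^{-\kappa R}$ with $\kappa<\mu_b$, we have also found the exact point at which it passes the constant-speed bound.

Our positive results concern the existence of good equilibria, and the same signal may have other equilibria with a lower benefit. It remains open how much can be guaranteed in the worst equilibrium, and whether $\gamma$ is the best slope when only the queue length is shown. General vacation times and the single working vacation policy are further natural cases.

\end{document}
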